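# True online learning with arbitrary returns, at the optimal exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) proved that a linear forward view has an exactly equivalent online backward view when the revisions of its targets obey a one-step recursion. Their condition covers λ-returns, but it excludes fixed-length multi-step returns and general mixtures of them. We extend the equivalence to returns that weight the TD errors by an arbitrary function of the lag. With $n$ features, the new backward view uses $O(n^{\omega-1+\varepsilon}\log t+n\log^2 t)$ operations in the worst case on step $t$, where $\omega\le 9/4$ is the exponent of matrix multiplication. We then show that this exponent is optimal for each weighting separately. If the weights satisfy a linear recurrence, $O(n)$ operations per step suffice. For every other weighting, no exact backward view has bounded cost per step, and the best exponent of $n$ is exactly $\omega-1$. We also determine the exponent for recurrences whose order grows with $n$, and the memory up to a constant factor. The lower bounds rest on no conjecture and apply to nonlinear, branching algorithms.

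## 1 Temporal difference learning beyond the λ-return

A forward view describes learning in terms of the targets that past predictions ought to have had, given the data seen so far. Each new observation revises these targets, so a literal implementation must keep redoing old updates. A backward view reaches the same weights incrementally.

Van Seijen and Sutton (2014) found an exact online backward view for the λ-return. Van Hasselt et al. (2014, Theorem 1) isolated a sufficient condition for such an equivalence, and showed that one *dutch trace* is enough whenever it holds. Mahmood and Sutton (2015) admitted more general update matrices and a second term in the recursion for the targets. Van Hasselt and Sutton (2015) added averaged weights and partially trusted targets. All of these results concern targets that a fixed number of traces can summarize.

Many returns are not of this kind. Daley, Machado and White (2024) showed that a fixed linear combination of rewards and value estimates with the right fixed point amounts to weighting the TD error at lag $j$ by some number $h_j$. The λ-return has $h_j=\lambda^j$. The $L$-step return has $h_j=1$ for $j<L$ and $h_j=0$ afterwards. A heavy-tailed mixture might have $h_j=1/(1+j)$.

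For the $L$-step return, one can postpone each update by $L$ steps, but this gives up the online equivalence. One can instead redo the last $L$ updates on every step, at a cost of order $nL$. Maintaining products of the update matrices costs order $n^2$.

In this paper we construct an exact backward view for every sequence $h$, with a cost that is subquadratic in $n$ and polylogarithmic in time. We also prove a lower bound with the same exponent for every $h$. To our knowledge, both results are new.

## 2 Problem setting

We use the forward view of van Hasselt et al. (2014):
$$
\theta^t_{k+1}=\theta^t_k+\eta_k\,(Y^t_k-\phi_k^\top\theta^t_k)\,\phi_k+x_k,\qquad 0\le k<t,\qquad \theta_0^t=\theta_0 . \tag{1}
$$
Here $\phi_k\in\mathbb R^n$ is a feature vector, $\eta_k$ is a step size, $x_k\in\mathbb R^n$ is arbitrary, and $Y_k^t$ is the target for time $k$ given data up to time $t$. Let $\delta_t\doteq Y_t^{t+1}-Y_t^t$. We assume that
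$$
Y_k^{t+1}-Y_k^t=h_{t-k}\;c_k c_{k+1}\cdots c_{t-1}\;\delta_t,\qquad k\le t, \tag{2}
$$
where $h_0=1,h_1,h_2,\dots$ is any fixed real sequence and the scalars $c_k$ may depend on the data. The condition of van Hasselt et al. is precisely the case $h\equiv1$.

On step $t$, a backward view receives $\phi_t,\eta_t,c_{t-1},Y_t^t,\delta_t,x_t$, with $c_{-1}\doteq0$. It must output $\theta_{t+1}\doteq\theta_{t+1}^{t+1}$ before the next step. The inputs may depend on earlier outputs.

The main example is TD learning, where $\theta_{-1}\doteq\theta_0$ and
$$
Y_k^t=\phi_k^\top\theta_{k-1}+\sum_{j=k}^{t-1}h_{j-k}\,c_k\cdots c_{j-1}\,\delta_j,\qquad
\delta_j=R_{j+1}+\gamma_{j+1}\phi_{j+1}^\top\theta_j-\phi_j^\top\theta_{j-1}. \tag{3}
$$
On-policy learning has $\eta_k=\alpha_k$ and $c_k=\gamma_{k+1}$. Off-policy learning with importance-sampling ratios $\rho_k$ has $\eta_k=\alpha_k\rho_k$ and $c_k=\gamma_{k+1}\lambda_{k+1}\rho_{k+1}$.

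**The order of a return.** For $1\le T\le\infty$, let $r(T)$ be the least positive integer $r$ for which there are reals $g_1,\dots,g_r$ with
$$
h_j=g_1h_{j-1}+\dots+g_rh_{j-r}\qquad\text{for all } r<j\le T . \tag{4}
$$
If there is none, $r(T)=\infty$. Coefficients may be zero, and $r(T)\le T$.

Let $H_s\doteq(h_{i+j+1})_{0\le i,j<s}$. If $H_s$ is nonsingular then $r(2s)\ge s$, because a shorter recurrence would express its last column in terms of the others. In particular, the $L$-step return has $r(T)=L-1$ for $T\ge2L\ge4$.

**Computation.** We count operations on real numbers. Constants that do not depend on the data, such as the $h_j$, are given. Our algorithm only adds, subtracts and multiplies.

The lower bounds allow more. An operation may apply any twice continuously differentiable function with an open domain to at most two stored numbers, branch on the sign of a stored number, or output a stored number. The choice of operation and operands may depend arbitrarily on earlier branch outcomes. We assume that the number of operations up to any fixed step is bounded. Memory is the number of reals held, including the current inputs.

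**Matrix multiplication.** For $\kappa\ge1$, let $\omega(\kappa)$ be the exponent of multiplying an $s^\kappa\times s$ matrix by an $s\times s$ matrix, and let
$$
\beta(\kappa)\doteq\omega(\kappa)-\kappa-1\ \ge 0,\qquad\text{so that }\beta(1)=\omega-2 .
$$
These exponents are the same over $\mathbb R$ and $\mathbb C$, and are unchanged by permuting the three dimensions. The *rank* of a bilinear map is the least number of products of two linear forms whose span contains all its coordinates. Its *border rank* is the least $R$ such that it is a limit of complex bilinear maps of rank at most $R$. See Bürgisser, Clausen and Shokrollahi (1997) for this background. We use two standard facts.

**(F1)** Fix $\kappa\ge 1$ and $\varepsilon>0$. If $s^\kappa=O(n)$, then an $n\times s$ by $s\times s$ product, or an $s\times n$ by $n\times s$ product, takes $O(ns^{1+\beta(\kappa)+\varepsilon})$ operations and $O(ns)$ memory. One cuts the long dimension into pieces and recurses depth first on a fixed bilinear algorithm.

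**(F2)** If $n=m^\kappa$ with integers $n\ge m\ge2$, then $J$ independent $n\times m$ by $m\times m$ products together have border rank at least $Jm^{\omega(\kappa)}=Jnm^{1+\beta(\kappa)}$. This is the asymptotic sum inequality (Schönhage, 1981) in its rectangular form (Lotti & Romani, 1983).

Recent preprints give $\omega\le9/4$ (OpenAI, 2026) and $\beta(\kappa)\le1/(4\kappa)$ (Uznański, 2026). We use these only to put numbers on our bounds.

## 3 Online equivalence for arbitrary returns

Let $b_t\doteq\eta_t\phi_t$. As in van Hasselt et al. (2014), we call $F_t\doteq I-b_t\phi_t^\top$ the fading matrix. We also write $A_t\doteq c_{t-1}F_t$.

Without the fading matrices, the trace below would be a convolution. Convolutions can be computed online in blocks of doubling size (Fischer & Stockmeyer, 1974; van der Hoeven, 2002), with the work spread evenly over time (Gardner, 1995). Here every new observation also transforms all earlier terms, by a matrix that may be singular and need not commute with its predecessors. We handle this with the compact form for products of rank-one updates due to Bischof and Van Loan (1987), which Yang et al. (2024) used to parallelize the delta rule.

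**Theorem 1 (Equivalence for arbitrary returns).** *Under condition (2), the weights of the forward view (1) satisfy*
$$
\theta_{t+1}=\theta_t+\delta_te_t+\eta_t(Y_t^t-\phi_t^\top\theta_t)\phi_t+x_t,\qquad
e_t\doteq\sum_{k=0}^th_{t-k}\,A_t\cdots A_{k+1}\,b_k . \tag{5}
$$
*Let $T\le\infty$, $r=r(T)$ and $m=\min(n,r)$. Fix $\varepsilon>0$ and $\kappa\ge1$ with $m^\kappa\le n$; the choice $\kappa=1$ is always allowed. Then there is a backward view that computes (5) exactly and, on each step $t\le T$, uses*
$$
O\!\left(n\,m^{\beta(\kappa)+\varepsilon}\log\mu_t+n\log^2\mu_t\right)\ \text{operations}\quad\text{and}\quad O(n\mu_t)\ \text{memory},
$$
*where $\mu_t\doteq2+\min(t,r)$. The constants depend only on $\kappa$ and $\varepsilon$.*

*Proof.* We derive (5), show how to advance the trace over a block of steps, and then schedule the blocks. Write $\beta=\beta(\kappa)$.

*Step 1: the equivalence.* Update (1) reads $\theta^t_{k+1}=F_k\theta_k^t+Y_k^tb_k+x_k$. Unrolling it for horizons $t+1$ and $t$ and subtracting gives
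$$
\theta_t^{t+1}-\theta_t^t=\sum_{k<t}(Y_k^{t+1}-Y_k^t)\,F_{t-1}\cdots F_{k+1}b_k .
$$
By (2), $F_t(\theta_t^{t+1}-\theta_t^t)=\delta_t(e_t-b_t)$. Therefore
$$
\theta_{t+1}^{t+1}=F_t\theta_t^t+\delta_t(e_t-b_t)+Y_t^{t+1}b_t+x_t=F_t\theta_t^t+\delta_te_t+Y_t^tb_t+x_t,
$$
which is (5).

It remains to compute $e_t$. If $r$ is finite, we redefine $h_j$ for $j>T$ by continuing the recurrence (4). This leaves $e_0,\dots,e_T$ unchanged. For $0\le a\le t$, define the *pending trace*
$$
z_{a,t}\doteq\sum_{k<a}h_{t-k}\,A_{a-1}\cdots A_{k+1}b_k .
$$
It depends only on data received before step $a$. We have $z_{0,t}=0$ and $e_t=A_tz_{t,t}+b_t$, so $\theta_{t+1}$ follows from $z_{t,t}$ in $O(n)$ operations. For $a'\le a\le t$,
$$
z_{a,t}=A_{a-1}\cdots A_{a'}\,z_{a',t}+\sum_{k=a'}^{a-1}h_{t-k}\,A_{a-1}\cdots A_{k+1}b_k . \tag{6}
$$

*Step 2: one block.* Let $1\le s<2r$ and $w\doteq a-a'\le3s$. Suppose we have the data of steps $a',\dots,a-1$, and the matrix $Z$ with columns $z_{a',t}$ for $a\le t<a+3s$. We claim that (6) can be evaluated for all these $t$ with
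$$
O\!\left(ns\,(m^{\beta+\varepsilon}+\log 2s)\right)\ \text{operations and } O(ns)\ \text{memory}. \tag{7}
$$

Once the vectors $A_{a-1}\cdots A_{k+1}b_k$ are known, the sums in (6) form one convolution of length $O(s)$ in each coordinate. The fast Fourier transform evaluates them in $O(ns\log2s)$ operations. The scalars $c_k$ factor out of the matrix products, and their suffix products take $O(s)$ operations. Numbering the steps of the block $1,\dots,w$, we thus need only
$$
F_w\cdots F_1Z\qquad\text{and}\qquad V\doteq[v_1\cdots v_w],\quad\text{where } v_k\doteq F_w\cdots F_{k+1}b_k .
$$
Because $F_w\cdots F_k=F_w\cdots F_{k+1}-v_k\phi_k^\top$, induction gives $F_w\cdots F_k=I-\sum_{j\ge k}v_j\phi_j^\top$. Hence $v_k=b_k-\sum_{j>k}v_j\phi_j^\top b_k$. Let $\Phi\doteq[\phi_1\cdots\phi_w]$, and let $G$ be the strictly lower triangular part of $\Phi^\top[b_1\cdots b_w]$. Then
$$
V=[b_1\cdots b_w](I+G)^{-1},\qquad F_w\cdots F_1Z=Z-V(\Phi^\top Z). \tag{8}
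$$

Suppose first that $s\le2m$. Then $s^\kappa=O(n)$, so by (F1) each of these products costs $O(ns^{1+\beta+\varepsilon})$. Inverting the unit triangular matrix $I+G$ takes two inversions and two products of half the size, and no divisions. The recursion costs
$$
O\Big(\sum_{i\ge0}2^i\,n\,(s/2^i)^{1+\beta+\varepsilon}\Big)=O(ns^{1+\beta+\varepsilon}).
$$
All matrices have $O(ns)$ entries, so (7) holds.

Suppose next that $s>2m$. Since $s<2r$, this forces $m=n$. Cut the block into $O(s/n)$ chunks of at most $n$ steps. For each chunk, (8) with $Z=I$ gives its matrix $V$ and the $n\times n$ product of its fading matrices. Going from the last chunk to the first, accumulate these products, and multiply each chunk's $V$ by the product over all later chunks. Finally multiply $Z$ by the product over the whole block. This amounts to $O(s/n)$ matrix operations of size $n$, each costing $O(n^{2+\beta+\varepsilon})$. Again (7) holds.

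*Step 3: the schedule.* Let $S$ be the least power of two with $S\ge r$, or $S=\infty$ if $r=\infty$. There is a *job* $(s,a)$ for each power of two $s\le S$ and each positive multiple $a$ of $s$. It computes $z_{a,t}$ for $a\le t<a+3s$ by Step 2, and its operations are divided evenly among steps $a,\dots,a+s-1$. We must choose $a'$ so that the job's input is ready by step $a$.

If $s<S$, let $a'$ be whichever of $a-2s$ and $a-3s$ is a multiple of $2s$. If this number is not positive, then $a\le3s$, and we take $a'=0$ and $Z=0$. Otherwise job $(2s,a')$ finished on step $a'+2s-1<a$. It produced $z_{a',t}$ for $a'\le t<a'+6s$, which includes all the columns we need.

If $s=S$, let $a'=a-S$. Either $a'=0$ and $Z=0$, or job $(S,a')$ finished on step $a-1$. In the latter case we have $z_{a',t}$ for $a'\le t<a'+3S$ and need $S$ further terms. For $t\ge a'+r$, every lag in the definition of $z_{a',t}$ exceeds $r$, so $z_{a',t}=\sum_ig_iz_{a',t-i}$. Thus the formal series
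$$
\Big(1-\sum_{i=1}^rg_i\xi^i\Big)\sum_{j\ge0}z_{a',a'+j}\,\xi^j
$$
is a polynomial of degree less than $r$. One convolution per coordinate finds this polynomial from the known terms. A second, with the fixed series $(1-\sum_i g_i\xi^i)^{-1}$, gives the first $4S$ terms. This adds $O(nS\log2S)$ operations, which is within (7).

Job $(1,t)$ runs entirely within step $t$ and supplies $z_{t,t}$. On step $t$, one job is active for each power of two $s\le\min(t,S)$. By (7), it uses $O(n(m^{\beta+\varepsilon}+\log2s))$ operations on that step. Summing over the $O(\log\mu_t)$ sizes gives the time bound.

The output of a job of size $s$ is needed for only $O(s)$ further steps, so each size occupies $O(ns)$ memory. No job reads data more than $4S$ steps old. The total memory is therefore $O(n\mu_t)$. ∎

For $h\equiv1$ we have $r=1$ and $e_t=A_te_{t-1}+b_t$. This is the dutch trace, and we recover the theorem of van Hasselt et al. with its $O(n)$ cost. For arbitrary $h$, taking $\kappa=1$ gives $O(n^{5/4+\varepsilon}\log t+n\log^2t)$ operations on step $t\ge2$. For the $L$-step return with $L=n$, the cost falls from order $n^2$ to $O(n^{5/4+\varepsilon})$. With $L=\sqrt n$, it falls from order $n^{3/2}$ to $O(n^{17/16+\varepsilon})$.

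The proof never uses that $b_k$ is parallel to $\phi_k$, so it also allows a separate step size for each feature. It further allows $c_k\cdots c_{t-1}\delta_t$ in (2) to be replaced by $u_k^\top C_k\cdots C_{t-1}d_t$, with vectors and matrices of fixed dimension. Then $b_k$ becomes $b_ku_k^\top$ in the trace. The $C_k$ act on the right and the fading matrices on the left, so the $C_k$ factor out as the scalars did. This covers coupled target recursions like those of Mahmood and Sutton (2015).

## 4 A matching lower bound for every return

Matrix multiplication might look like an artifact of our construction. In this section we show that it is unavoidable, whichever return is used.

It suffices to consider on-policy TD learning (3), with any constant step size $\alpha>0$ and any constant discount $\gamma>0$. The algorithm starts with $\phi_0$, and on step $t$ it receives $R_{t+1}$ and $\phi_{t+1}$. A backward view for (1) and (2) solves this problem with $O(n)$ extra operations and memory per step.

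We first make two reductions, which we also use in the next section.

**From weights to traces.** Given an exact TD algorithm, choose each reward as
$$
R_{t+1}=1-\gamma\phi_{t+1}^\top\theta_t+\phi_t^\top\theta_{t-1},
$$
so that $\delta_t=1$. Then recover $e_t$ from $\theta_{t+1}$ by (5). Rescaling the features by $\sqrt\alpha$ lets us take $\alpha=1$. Replacing $h_j$ by $\gamma^jh_j$ lets us take $\gamma=1$, and changes neither $r(T)$ nor the ranks of the $H_s$. We obtain a *trace program*, which receives only features and on step $t$ outputs
$$
e_t=\sum_{k\le t}h_{t-k}\,F_t\cdots F_{k+1}\phi_k,\qquad F_k=I-\phi_k\phi_k^\top . \tag{9}
$$
The overhead is $O(n)$ per step. The original algorithm already holds $n$ inputs and writes $n$ outputs per step, so time and memory grow by at most a constant factor.

**Removing branches.** Fix a finite horizon, and let the features be affine functions of some real parameters. Call a nonempty open set of parameters *regular* if every branch has the same outcome throughout the set. On such a set the program is a fixed circuit, and each stored number is a twice continuously differentiable function of the parameters.

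Every nonempty open set contains a regular set. To see this, consider the branches in order. The tested number is continuous on the current open set. Either it vanishes throughout, or it has a constant nonzero sign on a smaller nonempty open set. The number of branches is bounded, so the process ends.

**Theorem 2 (Optimality of the exponent).** *Let $h$ be any sequence with $h_0=1$, and let $T$ be finite. Suppose $m\doteq\min(n,r(T))\ge5$, and define $\kappa$ by $n=m^\kappa$. Then every exact backward view for $h$ performs, on some input,*
$$
\Omega\!\left(T\,n\,m^{\beta(\kappa)}\right)
$$
*operations in its first $3T$ steps. The constant is absolute.*

*Proof.* Suppose a trace program uses at most $C$ operations in its first $3T$ steps. We will filter the features so that $h$ acts like a delay, and then use the fading matrices to multiply the delayed features by a matrix. Let $p\doteq\lfloor m/5\rfloor$, $d\doteq4p$ and $B\doteq8p$.

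*Step 1: finding a delay.* Choose $(q_0,\dots,q_d)\ne0$ such that
$$
f_j\doteq\sum_{i=0}^dq_ih_{j-i}\qquad(j>d)
$$
vanishes for $d<j\le2d$. This is the usual Padé construction. It is possible because there are $d$ homogeneous equations in $d+1$ unknowns. Set $q_i=0$ for all other $i$.

The $f_j$ cannot all vanish for $d<j\le T+d$. If they did, then with $i_0$ the least index such that $q_{i_0}\neq0$, we would have
$$
h_j=-\sum_{i=1}^{d-i_0}\frac{q_{i_0+i}}{q_{i_0}}\,h_{j-i}\qquad\text{for } d<j\le T .
$$
This would give $r(T)\le d<m$, a contradiction. So there is an $N$ with
$$
B<N\le T+d,\qquad f_N\ne0,\qquad f_j=0\ \text{ for } d<j<N . \tag{10}
$$

*Step 2: the features.* For $i\ge0$, define three windows of time steps:

- the *write* window $[iB,\ iB+5p)$;
- the *mixing* window $[iB+o,\ iB+o+p)$;
- the *read* window $[iB+N,\ iB+N+p)$.

We choose $o\in\{5p,6p,7p\}$ so that no read window meets a mixing window. This is possible because $p$ consecutive residues modulo $B$ meet at most two of the three candidates.

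Let $D$ be the number of mixing windows before time $N$. Since $N>B$, we have $D\ge1$. The mixing windows before read window $j$ are exactly those numbered $0,\dots,j+D-1$.

Let $J\doteq\lceil T/B\rceil$. The parameters are matrices $U_i\in\mathbb R^{p\times p}$ and $W_i\in\mathbb R^{(n-p)\times p}$ for $0\le i<J$. Their columns are $u_{i,l}$ and $w_{i,l}$ for $0\le l<p$. For $i\ge J$, set $U_i=0$ and $W_i=0$. Split $\mathbb R^n=\mathbb R^p\oplus\mathbb R^{n-p}$, and let $\iota_l$ be the $l$th unit vector of $\mathbb R^p$. The features are
$$
\phi_{iB+k}=\Big(\sum_{l=0}^{p-1}q_{k-l}\,u_{i,l},\ 0\Big)\quad(0\le k<5p),\qquad
\phi_{iB+o+l}=\big(\tfrac12\iota_l,\ w_{i,l}\big)\quad(0\le l<p),
$$
and zero at all other times. Read windows $0,\dots,J-1$ lie within the first $3T$ steps, because $(J-1)B+N+p<2T+5p\le3T$.

*Step 3: the bilinear part of the traces.* For $j<J$, collect the last $n-p$ coordinates of the traces in read window $j$ as the columns of a matrix. Its entries are polynomials in $(U,W)$. Let $E_j$ be the part that has degree one in $U$ and degree one in $W$.

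To compute $E_j$, we discard all terms of degree two or more in $U$ or in $W$. The fading matrices of write steps then become the identity. The terms of (9) with $k$ in a mixing window no longer involve $U$, so they do not contribute.

Consider a vector $(v,y)$ in which $y$ has degree one in $W$. Step $l$ of mixing window $i$ maps it to $(v-\frac14v_l\iota_l,\ y-\frac12v_lw_{i,l})$, up to discarded terms. The whole window therefore acts as
$$
(v,y)\mapsto\big(\tfrac34v,\ y-\tfrac12W_iv\big). \tag{11}
$$

Now let $t=jB+N+l$ with $0\le l<p$. A write window $i\ge j+D$ is followed by no mixing step up to time $t$, so it contributes nothing to the last $n-p$ coordinates. A write window $i<j+D$ lies entirely before $t$, and all its features pass through mixing windows $i,\dots,j+D-1$. Their weighted sum before mixing is
$$
\sum_{k=0}^{5p-1}h_{t-iB-k}\sum_{l'}q_{k-l'}u_{i,l'}=\sum_{l'}f_{t-iB-l'}\,u_{i,l'}=\sum_{l'}f_{N+(j-i)B+l-l'}\,u_{i,l'} .
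$$
Every index of $f$ here exceeds $d$, because $t\ge iB+6p$. By (10), the coefficient is zero if $i>j$, and also if $i=j$ and $l'>l$.

For $\nu\ge0$, define the $p\times p$ matrix $Q_\nu$ by $(Q_\nu)_{l',l}\doteq f_{N+\nu B+l-l'}$. Then $Q_0$ is triangular with diagonal $f_N$, so it is invertible. Applying (11) gives
$$
E_j=-\frac12\sum_{i=0}^{j}\Big(\sum_{i'=i}^{j+D-1}(3/4)^{i'-i}\,W_{i'}\Big)\,U_i\,Q_{j-i}. \tag{12}
$$

*Step 4: the map (12) has border rank at most $2C$.* This step adapts an argument of Strassen (1973). Take a point in a regular set. If an operation computes $y=\psi(y_1,y_2)$, then at that point
$$
\partial_U\partial_Wy=\sum_{i=1}^2\psi_i\,\partial_U\partial_Wy_i+\sum_{i=1}^2\partial_Uy_i\otimes\Big(\sum_{j=1}^2\psi_{ij}\,\partial_Wy_j\Big),
$$
where subscripts on $\psi$ denote partial derivatives. Each operation thus introduces at most two new products of linear forms. Inputs and constants have zero mixed derivative. By induction, the mixed derivative of the outputs, viewed as a bilinear map, has rank at most $2C$.

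Such points exist arbitrarily close to $(U,W)=0$. The outputs are polynomials, so their mixed derivative is continuous. At the origin, on the coordinates we selected, it equals (12). This proves the claim.

*Step 5: separating the products.* For $\sigma\ne0$, replace $U_i$ by $\sigma^{-i}U_i$ and multiply $E_j$ by $\sigma^j$. This preserves border rank, and multiplies term $i$ of (12) by $\sigma^{j-i}$. Letting $\sigma\to0$ shows that the map with outputs
$$
-\tfrac12X_jU_jQ_0\quad(0\le j<J),\qquad X_j\doteq\sum_{i'=j}^{j+D-1}(3/4)^{i'-j}W_{i'},
$$
has border rank at most $2C$. The change of variables from $(W_j)_{j<J}$ to $(X_j)_{j<J}$ is triangular with unit diagonal, and $Q_0$ is invertible. Hence $J$ independent $(n-p)\times p$ by $p\times p$ products have border rank at most $2C$.

Because $n\le2(n-p)$ and $m\le9p$, an $n\times m$ by $m\times m$ product splits into at most $2\cdot9\cdot9=162$ products of that size. By (F2),
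$$
324\,C\ \ge\ Jn\,m^{1+\beta(\kappa)}\ \ge\ \tfrac58\,T\,n\,m^{\beta(\kappa)},
$$
where we used $J\ge T/(8p)$ and $m\ge5p$. ∎

The features in this proof can all be taken to satisfy $\alpha\|\phi_t\|^2<1$. The difficulty therefore does not come from overly large step sizes.

Together, Theorems 1 and 2 settle the exponent for returns of high finite order. Fix $\kappa\ge1$, and take any returns with $r(\infty)=r$ and $n=r^\kappa$. As $r$ grows, the least worst-case cost per step is $n\,r^{\beta(\kappa)+o(1)}$. In particular, true online $n$-step TD with $n$ features costs $n^{\omega-1+o(1)}$ operations per step. It can run in $n^{1+o(1)}$ operations per step if and only if $\omega=2$.

## 5 When the cost can stay constant

The bounds in Theorem 1 grow with $t$ unless $r(\infty)$ is finite. We now show that some growth is necessary, whatever the value of $\omega$.

Only the linear part of (9), which is a convolution, matters here, and the methods are known. Part (a) below is a rank argument of the kind that Andersson and Yehudayoff (2025) use for online convolution. Part (b) adapts the information-transfer method (Pătraşcu & Demaine, 2006; Clifford & Jalsenius, 2011).

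**Theorem 3 (Growth with time).** *Every backward view for $h$ that is exact on all steps has the following properties.*

*(a) On some input, it uses $\Omega(n\min(t,r(\infty)))$ memory on step $t$.*

*(b) Suppose $H_s$ is nonsingular for $\nu$ sizes $s\le T/4$, each at least twice the one before. Then on some input it performs $\Omega(\nu nT)$ operations in its first $T$ steps.*

*Proof.* Consider a trace program, with the features themselves as parameters. At the origin,
$$
\partial e_{a+i}/\partial\phi_{a-1-j}=h_{i+j+1}I\qquad(i\ge0,\ 0\le j<a). \tag{13}
$$
Nonzero minors of this Jacobian stay nonzero near the origin. We work in a regular set on which the finitely many minors we need are nonzero.

(a) Let $s=\min(t,r(\infty))$. We may assume $s\ge2$. The first $s$ columns of the infinite matrix $(h_{i+j+1})$ are independent, since a dependence would give a recurrence of order $s-1$. By (13), finitely many of the outputs from step $t$ onward have a Jacobian of rank $ns$ with respect to $\phi_{t-s},\dots,\phi_{t-1}$. They depend on these features only through the numbers held when step $t$ begins. By the chain rule, at least $ns$ numbers are held.

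(b) Each operation reads at most two numbers. The *age* of a read is the number of steps since the number read was computed or received.

Fix one of the given sizes $s$, and a cut $a$ with $s\le a\le T-s$. By (13), the outputs of steps $a,\dots,a+s-1$ have a Jacobian of rank $ns$ with respect to $\phi_{a-s},\dots,\phi_{a-1}$. These features arrive before step $a$, and nothing created before step $a-s-1$ depends on them. By the chain rule, steps $a,\dots,a+s-1$ must read at least $ns$ numbers created in steps $a-s-1,\dots,a-1$. These reads have age at most $2s$.

There are at least $T/2$ cuts, and each read crosses at most as many cuts as its age. Hence
$$
\sum_{\text{reads of age}\,\le\,2s}\frac{\text{age}}{s}\ \ge\ \frac{nT}2 .
$$
Sum this over the $\nu$ sizes. Each read contributes at most $2+1+\frac12+\dots=4$ to the left side. So there are at least $\nu nT/8$ reads, and at least $\nu nT/16$ operations. ∎

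Part (a) shows that the memory in Theorem 1, for $T=\infty$, is optimal up to a constant factor for every $h$. We can now classify all returns.

**Theorem 4 (Dichotomy).** *Fix $h$.*

*(a) If $r(\infty)$ is finite, there is an exact backward view with $O(n)$ operations and memory per step.*

*(b) Otherwise, for every $n$, both the operations per step and the memory of every exact backward view are unbounded in $t$. Moreover, $\omega-1$ is the infimum of all $\tau$ for which $h$ has exact backward views using $O(n^\tau\log^{O(1)}(t+2))$ operations on step $t$.*

*Proof.* Part (a) and the upper bound on the infimum follow from Theorem 1.

For the rest we use Kronecker's criterion (see Salem, 1963): if $\det H_s=0$ for all sufficiently large $s$, then $\sum_jh_j\xi^j$ is a rational function, and so $r(\infty)$ is finite. In case (b), $H_s$ is therefore nonsingular for infinitely many $s$. Theorem 3 then shows that time and memory are unbounded.

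For each of the infinitely many $n\ge5$ with $H_n$ nonsingular, we have $r(2n)\ge n$. Theorem 2 with $T=2n$ and $\kappa=1$ shows that one of the first $6n$ steps needs $\Omega(n^{\omega-1})$ operations. Hence $\tau\ge\omega-1$. ∎

As an example, take $h_j=1/(1+j)$. Every $H_s$ is a nonsingular Cauchy matrix. For $T\ge6n$, the least average cost over the first $T$ steps is therefore $\Omega(n^{\omega-1}+n\log T)$ and $O(n^{\omega-1+\varepsilon}\log T+n\log^2T)$.

## 6 Discussion

The equivalence of van Hasselt et al. (2014) extends to every weighting of TD errors by their lag, with data-dependent discounts, step sizes and importance-sampling ratios. Its cost is governed by the order of the shortest recurrence that the weights satisfy. That order determines the memory up to a constant factor, the exponent of the running time, and whether a backward view with constant cost per step exists.

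Our time bounds match in their exponents only. A factor $m^\varepsilon$ and logarithmic factors remain between them, and the finite-horizon lower bound uses $3T$ steps where the upper bound uses $T$. We have not treated credit weights that depend on the trajectory in ways that (2) cannot express.

All results concern exact arithmetic, and we have not studied numerical stability or run experiments. The smallest known exponents come from impractical algorithms, although the construction is already subquadratic with Strassen's multiplication. The lower bounds do not rule out cheaper algorithms that only approximate the forward view.
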